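# Unlimited Sampling of Bandpass Signals: How Many Non-Ideal Folds Can Be Undone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shtendel, Florescu and Bhandari showed that a periodic bandpass signal can be recovered from undersampled modulo data even when the folds have unknown real heights. Their guarantee uses one of the two gaps in the aliased spectrum. We ask how many folds any method can undo, given noiseless samples of one period at an alias-free rate. When the record length is a prime power, we obtain the exact number for every band. The earlier guarantee is optimal for some bands, and it can be nearly doubled after shifting such a band by one DFT bin. For general lengths, the fold rate that can be guaranteed on all long records is governed by the fraction of least denominator in the normalized band. We determine this rate to within $200\delta^2$, where $1/\delta$ is the oversampling factor relative to twice the bandwidth. The value is exact whenever the band is at least $5\delta$ away from every fraction with denominator at most $8$. For $1/\delta>16$, we give an algorithm that attains the optimal fold count at every record length, using polynomially many exact arithmetic and root-finding operations.

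**Index Terms.** Bandpass sampling, Farey fractions, list decoding, modulo sampling, roots of unity.

## I. Introduction

A modulo analog-to-digital converter avoids clipping by folding its input before sampling. In the Unlimited Sensing Framework [2], an algorithm then removes the folds. Physical converters do not fold by exact multiples of their threshold. The Fourier-Prony method [3] therefore treats the fold heights as unknown reals and estimates them from DFT bins that the signal leaves empty.

Shtendel, Florescu and Bhandari [1] carried this method over to undersampled bandpass signals. Aliasing then leaves two runs of empty bins, the *inner set* and the *outer set*. Their Theorem 3 recovers the signal when either run is about twice as long as the number of folds.

**Related Work on Unlimited Sampling.** For ideal folds, later and related work has relaxed the rate conditions [4], [5], treated identifiability of periodic signals [6], and studied stability [7]. The multiband theorem of [8] improves the ideal-folding bandpass result of [1], given an initial stretch of unfolded samples. These results rely on the residual lying in a known lattice. For residuals with arbitrary real jumps, we know of no bandpass guarantee stronger than [1, Theorem 3].

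**Related Work on Fourier Submatrices.** Undoing such folds is a form of error correction in a real DFT code [9], and the one-gap guarantee is the BCH bound. At prime length, Chebotarëv's theorem shows that all empty bins are equally useful [10], but supplies no efficient decoder. At prime-power length, the frequency sets with this property were characterized in [11], [12]. Those characterizations do not give the exact loss when the property fails.

Our proofs adapt the following known techniques.

- Reduction modulo the prime above a prime-power length is used in [11], [13].
- Bounding a multiplicity in positive characteristic by a logarithmic derivative is the idea of Monsky's proof of Han's syzygy-gap theorem [14].
- Counting roots of unity on a curve by Galois conjugation follows Beukers and Smyth [15].
- The recovery algorithm calls the Guruswami–Sudan list decoder [16].

**Motivation.** When the aliased band lies near a quarter of the sampling rate, the two gaps have similar lengths, and the method of [1] discards almost half of the empty bins. This suggests three questions.

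- **Q1)** Do the two gaps add up?
- **Q2)** How does the answer depend on where undersampling places the band?
- **Q3)** Can the optimal number of folds be undone efficiently?

**Contributions.** All results concern noiseless, periodic, alias-free data.

1. We construct ambiguous pairs of signals and prove that they are optimal at every prime-power record length (Theorem 1). At every even length, the guarantee of [1] is optimal if the occupied harmonics span an odd multiple of a quarter of the sampling rate (Corollary 2).
2. We express the fold rate guaranteed over all long records through one Farey fraction. The formula is exact away from fractions with denominator at most $8$, and within $200\delta^2$ everywhere (Theorem 2). For most band positions, this rate falls short of $1/2$ by order $\sqrt\delta$, whereas counting dimensions predicts $\delta/2$ (Corollary 3).
3. We give a decoder, polynomial in exact arithmetic with root finding, that is optimal at every length when $\delta<1/16$. For every band, it handles each fold rate below the limit in item 2 on long records (Theorem 3).

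## II. Non-Ideal Folding of Bandpass Signals

### A. Acquisition

Let the passband be $[\Omega_L,\Omega_U]$ with $\Omega_L>0$, and let the sampling period be $T_S=2\pi/\Omega_S$. Put

$$\alpha=\frac{\Omega_LT_S}{\pi},\qquad \beta=\frac{\Omega_UT_S}{\pi},\qquad I=[\alpha,\beta],\qquad \delta=\beta-\alpha .$$

Throughout, $P-1<\alpha<\beta<P$ for an integer $P$. This is the strict form of the bandpass sampling condition [17].

We measure time in units of $T_S$ and consider signals of period $K$. Set $Q_L=\lceil\alpha K/2\rceil$, $Q_U=\lfloor\beta K/2\rfloor$ and $n=Q_U-Q_L$, and assume $n\ge1$. Note that $2n\le\delta K$. The signal space $\mathcal B_K$ consists of the real functions

$$g(t)=\sum_{Q_L\le |j|\le Q_U}\hat g_j\,e^{2\pi\jmath jt/K}.$$

No multiple of $K$ lies in $[2Q_L,2Q_U]$, so these harmonics are distinct and nonzero modulo $K$. Hence only the zero signal vanishes at every sample, and $g\mapsto g(\cdot+1)-g$ is a bijection of $\mathcal B_K$.

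In the non-ideal model of [1], [3], we observe

$$y[k]=g(k)-r[k],\qquad 0\le k\le K-1,$$

where $r$ is an unknown real sequence. A *fold* is an index $k\le K-2$ with $r[k+1]\ne r[k]$. Let $M^\star(K)$ be the largest $M$ such that $y$ determines $g$ whenever there are at most $M$ folds.

In this notation, the alternatives in [1, Theorem 3] combine into the sufficient condition

$$2M+2\le\max\{PK-2Q_U,\;2Q_L-(P-1)K\}.\tag{1}$$

The exact condition depends on

$$Z=\max_{0\ne h\in\mathcal B_K}\#\{0\le k<K:\ h(k)=0\}.$$

**Lemma 1.** $M^\star(K)=\lfloor (K-Z)/2\rfloor-1$.

*Proof.* Suppose $g\ne g'$ produce the same data with at most $M$ folds each, and put $f=g-g'$. The nonzero signal $h=f(\cdot+1)-f$ vanishes at all samples except possibly the folds and $k=K-1$. Thus $K-Z\le2M+1$.

Conversely, suppose $K-Z\le2M+1$. Take $h$ with $Z$ zeros, shifted so that $h(K-1)\ne0$, and take $f\in\mathcal B_K$ with $f(\cdot+1)-f=h$. The sequence $f(0),\dots,f(K-1)$ has at most $2M$ jumps, so it equals $r-r'$ with at most $M$ jumps in each term. The pairs $(f,r)$ and $(0,r')$ give the same data. Scaling places these data inside any prescribed converter range. ∎

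### B. Reconstruction Strategy

Our decoder undersamples the data a second time. Let $\zeta=e^{2\pi\jmath/K}$. For a reduced fraction $a/b$ with $b\ge1$, put

$$D=\max\{|2bQ_L-aK|,\ |2bQ_U-aK|\}.$$

Call $a/b$ *resonant* if $aK/b$ is an integer in $[2Q_L,2Q_U]$. In that case $a/b\in I$, $b\mid K$ and $b\ge2$.

**Lemma 2.** For $h\in\mathcal B_K$ and $0\le\rho<b$, there is a polynomial $H_\rho$ of degree at most $D$ such that

$$H_\rho(\zeta^k)=\zeta^{k(D-aK)/2}\,h(\rho+bk),\qquad k\in\mathbb Z .$$

If $a/b$ is not resonant, each $H_\rho$ determines $h$, and $Z\le D$. If it is resonant, any two of the $H_\rho$ determine $h$.

*Proof.* Since $D\equiv aK\pmod 2$, we may take

$$H_\rho(z)=\sum_{j=Q_L}^{Q_U}\Big(\hat h_j\zeta^{j\rho}z^{(D+2bj-aK)/2}+\hat h_{-j}\zeta^{-j\rho}z^{(D-2bj+aK)/2}\Big).\tag{2}$$

The coefficients $\hat h_j$ and $\hat h_{-j'}$ share an exponent only when $j+j'=aK/b$, which requires resonance. Two phases $\rho\neq\rho'$ then separate them, because $\zeta^{(j+j')(\rho-\rho')}=e^{2\pi\jmath a(\rho-\rho')/b}\ne1$.

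Without resonance, $h\ne0$ makes every $H_\rho$ nonzero. As $\rho$ and $0\le k<K$ vary, $\rho+bk$ meets each residue modulo $K$ exactly $b$ times. Counting zeros gives $bZ\le bD$. ∎

The choices $a/b=P-1$ and $a/b=P$, together with Lemma 1, give (1).

## III. Towards the Exact Number of Recoverable Folds

### A. Records of a Given Length

For each integer $m\in[2Q_L,2Q_U]$, define

$$s_m=\gcd(m,K),\qquad w_m=\min\{m-2Q_L,\ 2Q_U-m\}\le n,$$

and set

$$\Gamma=\max_m\Big\{w_m+s_m\big(1+\lfloor w_m/s_m\rfloor\big)\Big\}.\tag{3}$$

The second term inside the maximum is the least multiple of $s_m$ exceeding $w_m$. We will compare $Z$ with $\Gamma$ using two algebraic lemmas.

For $h\in\mathcal B_K$, we have $h(k)=\zeta^{-kQ_U}W(\zeta^k)$, where

$$W(z)=A(z)+\kappa z^{2Q_U}\bar A(1/z),\qquad \deg A\le n.\tag{4}$$

Here $\kappa=1$, $A(z)=\sum_{j=Q_L}^{Q_U}\hat h_{-j}z^{Q_U-j}$, and the bar conjugates coefficients. We also use (4) over a finite prime field, with the bar acting as the identity. For a polynomial $B$ with $B(0)\ne0$, write $B^\#(z)=z^{\deg B}\bar B(1/z)$.

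**Lemma 3.** If $A\ne0$ and $\kappa\ne0$ in (4), then

$$W=z^iGB\,(1-X),\qquad X=\kappa' z^mB^\#/B.$$

Here $G$ and $B$ are polynomials, $B(0)\ne0$, $\gcd(B,B^\#)=1$, $\kappa'\ne0$, $m\in[2Q_L,2Q_U]$, and $\deg G+\deg B\le w_m$.

*Proof.* Write $A=z^iA_0$ with $A_0(0)\ne0$. Let $G=\gcd(A_0,A_0^\#)$ and $A_0=GB$. Since $G^\#$ is a constant multiple of $G$, the factorization holds with $m=2Q_U-2i-\deg A_0$. Clearly $2Q_U-m\ge\deg A_0$. From $i+\deg A_0\le n$ we also get $m-2Q_L\ge\deg A_0$. ∎

Let $\mu_K$ denote the group of $K$-th roots of unity.

**Lemma 4.** Let $X=z^mR$, where $R$ is a rational function of degree $\nu\ge1$ with algebraic coefficients and no zero or pole at $0$ or $\infty$. Then $\Lambda=\{z\in\mu_K:X(z)=1\}$ has at most $10\nu$ elements. For odd $K$, it has at most $4\nu$.

*Proof.* Write $K=2^eK'$ with $K'$ odd. For each $u$ coprime to $K$, some automorphism $\sigma$ of $\overline{\mathbb Q}$ sends $\zeta$ to $\zeta^u$. Applying it to coefficients gives

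$$X^\sigma(z^u)=1\qquad(z\in\Lambda).\tag{5}$$

We may replace $X(z)$ by $X(\xi z)$ for any $\xi\in\mu_K$. Also, two distinct functions of the stated form, with the same $m$ and $\nu$, both equal $1$ at no more than $2\nu$ nonzero points.

*Step 1: each coset of $\mu_{K'}$ contains at most $4\nu$ points of $\Lambda$.* Rotate the coset to $\mu_{K'}$ and take $u=K'+2$. By (5), the points satisfy $R^\sigma(z^2)=R(z)^2$. This is not an identity, since the largest multiplicity of a zero on the right is twice that on the left. It therefore has at most $4\nu$ solutions. This settles odd $K$.

*Step 2: even $K$.* If $X(z)=X_1(z^2)$, apply induction on $K$ to $X_1$, with parameters $K/2$ and $\nu/2$. Otherwise $X(-z)\not\equiv X(z)$, so at most $2\nu$ points $z\in\Lambda$ have $-z\in\Lambda$. Let $\Lambda'$ be the set of remaining points. It suffices to prove $|\Lambda'|\le8\nu$.

Choose the least $j$ for which $\Lambda'$ lies in a coset of $\mu_{2^jK'}$, and rotate that coset to the subgroup. If $j\le1$, Step 1 applies to at most two cosets and we are done.

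If $j\ge2$, split $\Lambda'$ into $\Lambda_0=\Lambda'\cap\mu_{2^{j-1}K'}$ and its complement $\Lambda_1$. Both are nonempty by the choice of $j$. With $u=1+2^{j-1}K'$, equation (5) reads

$$X^\sigma(z)=1\ \text{ on }\Lambda_0,\qquad X^\sigma(-z)=1\ \text{ on }\Lambda_1 .$$

If $X^\sigma(z)\equiv X(z)$, every $z\in\Lambda_1$ has $-z\in\Lambda$. If $X^\sigma(-z)\equiv X(z)$, every $z\in\Lambda_0$ has $-z\in\Lambda$. Both conclusions contradict the definition of $\Lambda'$. Hence $|\Lambda_0|\le2\nu$ and $|\Lambda_1|\le2\nu$. ∎

**Theorem 1 (Exact Fold Count).** If $K$ is a prime power, then $Z=\Gamma$, and therefore

$$M^\star(K)=\Big\lfloor\frac{K-\Gamma}{2}\Big\rfloor-1 .$$

For every $K$, we have $\Gamma\le Z\le\max\{\Gamma,10n\}$. For odd $K$, the term $10n$ may be replaced by $4n$.

*Proof.* **Construction.** Fix $m$, and write $s=s_m$, $w=w_m$ and $i=\lfloor w/s\rfloor$. The functions

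$$u(t)=\operatorname{Re}\sum_{l=0}^{i}c_l\,e^{\jmath\pi(m-is+2ls)t/K},\qquad c_l\in\mathbb C,$$

form a real space of dimension $2i+2$. They satisfy $u(t+K/s)=(-1)^{m/s-i}u(t)$. Choose a nonzero $u$ vanishing at $0,1,\dots,2i$, so that it vanishes on their residue classes modulo $K/s$.

Multiply $u$ by $w-is$ factors $\sin(\pi(t-k)/K)$, placing each $k$ at a sample that is not yet a zero, as long as one remains. The positive frequencies of the product, in units of $\pi/K$, lie among $m-w,m-w+2,\dots,m+w$. These are even integers in $[2Q_L,2Q_U]$, so the product is a nonzero element of $\mathcal B_K$.

This element cannot vanish at every sample. Hence the residue classes were distinct and the unused samples never ran out. The number of zeros is at least

$$s(2i+1)+w-is=w+s(i+1),$$

which proves $Z\ge\Gamma$.

**Choice of an extremal signal.** The complex coefficient vectors that vanish on a maximal zero set form a space defined over $\mathbb Q(\zeta)$. This space is preserved by the involution $c^*_j=\overline{c_{-j}}$. Take a nonzero vector $c$ in it with entries in $\mathbb Q(\zeta)$. One of $c+c^*$ and $(\zeta-\bar\zeta)(c-c^*)$ is nonzero, and both represent real signals. So there is a polynomial $W$ as in (4), with coefficients in $\mathbb Q(\zeta)$, having $Z$ zeros in $\mu_K$.

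**General $K$.** Apply Lemma 3. Each zero of $W$ in $\mu_K$ is a zero of $G$ or a solution of $X=1$. If $B$ is constant, then $X=\kappa''z^m$ takes the value $1$ at most $s_m$ times on $\mu_K$. Otherwise Lemma 4 applies with $\nu=\deg B$. Consequently,

$$Z\le w_m+s_m\ \text{ for some }m,\qquad\text{or}\qquad Z\le\deg G+10\deg B\le10n.\tag{6}$$

For odd $K$, Lemma 4 replaces $10$ by $4$.

**Prime-power $K=\ell^e$.** Localize $\mathbb Z[\zeta]$ at the prime $(1-\zeta)$. The residue field is $\mathbb F_\ell$, conjugation acts trivially on it, and $\zeta$ reduces to $1$.

Divide $W$ by a coefficient $c$ of $A$ with least valuation. The result is integral and has the form (4), with the unit $\kappa=\bar c/c$. It is divisible by the monic polynomial formed from its $Z$ zeros in $\mu_K$. Its reduction is therefore of the form (4) over $\mathbb F_\ell$, with $A\ne0$, and is divisible by $(z-1)^Z$.

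Apply Lemma 3 to this reduction. Since $B^\#(1)=B(1)$, coprimality gives $B(1)\ne0$. Thus

$$Z\le\deg G+\operatorname{ord}_{z=1}(X-1).$$

The function $X$ is nonconstant because it vanishes to order $m>0$ at the origin. Write $X=Y^s$, where $s\ge1$ is a power of $\ell$ and $Y'\ne0$. Then $s$ divides both $m$ and $\deg B$.

Away from $0$ and $\infty$, the function $Y$ has at most $2\deg B/s$ distinct zeros and poles. The nonzero function $zY'/Y$ has at most simple poles at these points and no other pole, including at infinity. Its degree is therefore at most $2\deg B/s$. If $Y(1)=1$, this gives

$$\operatorname{ord}_{z=1}(Y-1)\le1+\operatorname{ord}_{z=1}Y'\le1+2\deg B/s,$$

and the outer inequality is trivial otherwise. Since $X-1=(Y-1)^s$, we obtain

$$Z\le\deg G+s+2\deg B\le w_m+(s+\deg B).$$

Now $\deg B$ is a multiple of $s$ that does not exceed $w_m$. So $s+\deg B$ is at most the least multiple of $s$ exceeding $w_m$. Because $s\mid m$ and $K\nmid m$, we have $s\mid s_m$. Replacing $s$ by $s_m$ cannot decrease that least multiple, and $Z\le\Gamma$ follows. ∎

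**Corollary 1 (FFT Lengths).** Let $K$ be a power of two, and let $m_0$ be the integer in $[2Q_L,2Q_U]$ divisible by the highest power of two. Then $Z=s_{m_0}+w_{m_0}$.

*Proof.* Put $s=s_{m_0}$. The integers $m_0\pm s$ are divisible by $2s$, so they lie outside the interval. Thus $m_0$ is unique and $w_{m_0}<s$, and its term in (3) equals $s+w_{m_0}$.

For $m\ne m_0$, the number $s-|m-m_0|$ is a multiple of $s_m$ exceeding $w_m$. Also $w_m\le w_{m_0}+|m-m_0|$. Adding these bounds shows that the term of $m$ is no larger. ∎

**Corollary 2 (Optimality of the One-Gap Condition).** If $K$ is even and $2Q_L\le(P-\tfrac12)K\le2Q_U$, then (1) is necessary as well as sufficient.

*Proof.* For $m=(P-\tfrac12)K$, we have $s_m=K/2$. Hence

$$Z\ge w_m+K/2=\min\{2Q_U-(P-1)K,\ PK-2Q_L\}.$$

Now apply Lemma 1. ∎

Remarks on Theorem 1:

- The equality $Z=\Gamma$ needs some hypothesis on $K$. For $K=10$, $Q_L=1$ and $Q_U=2$, we have $\Gamma=3$. However, $\sin(\pi t/5)\,[\cos(\pi t/5)-\cos(\pi/5)]$ vanishes at $t=0,1,5,9$. A shift of this frequency set appears in [11].
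- Accurate hardware cannot raise the guarantee to $K-Z-1$ folds. The signal $f$ in Lemma 1 has that many jumps. Take any multiple $g$ of $f$, however large, and let $r$ be its ideal modulo residual. Then $(g,r)$ and $(g+\varepsilon f,r+\varepsilon f)$ give the same data for arbitrarily small $\varepsilon$, and each has at most $K-Z-1$ folds.

### B. Records of Arbitrary Length

We now fix the band and the sampling rate, and let the period of the signal vary. Define the *fold capacity*

$$C=\liminf_{K\to\infty}\frac{M^\star(K)}{K}.$$

This is the supremum of the fold rates that can be guaranteed for all sufficiently long records.

Let $p/q$ be the fraction of least denominator in $I$, so $q\ge2$. Its Farey parents $a_L/b_L<p/q<a_U/b_U$ satisfy

$$b_L+b_U=q,\qquad pb_L-qa_L=qa_U-pb_U=1.$$

They have smaller denominators and hence lie outside $I$. The distances from $p/q$ to the band edges therefore obey

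$$x_L:=\frac pq-\alpha<\frac1{qb_L},\qquad x_U:=\beta-\frac pq<\frac1{qb_U}.\tag{7}$$

Put

$$\theta=\frac1q+\min\{x_L,x_U\},\qquad \theta^+=\frac1q+\min\{b_Ux_L,\ b_Lx_U\}.$$

**Theorem 2 (Fold Capacity).** For every alias-free band,

$$\theta\le1-2C\le\min\big\{\theta^+,\ \max\{\theta,5\delta\}\big\}.\tag{8}$$

In particular,

$$C=\frac12\Big(1-\frac1q-\min\{x_L,x_U\}\Big)\tag{9}$$

whenever $\theta\ge5\delta$. This condition holds if $I$ is at distance at least $5\delta$ from every fraction with denominator at most $8$. For every alias-free band, the right side of (9) exceeds $C$ by less than $200\delta^2$.

*Proof.* By Lemma 1, $1-2C=\limsup Z/K$.

If $2q\mid K$, then $m=pK/q$ is an even integer in $[2Q_L,2Q_U]$. It has $s_m=K/q$ and $w_m\ge K\min\{x_L,x_U\}-2$. Theorem 1 gives $Z\ge K\theta-2$, which proves the lower bound.

Neither parent is resonant. Applied to the two parents, Lemma 2 gives

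$$\frac ZK\le b_L\beta-a_L=\frac1q+b_Lx_U,\qquad \frac ZK\le a_U-b_U\alpha=\frac1q+b_Ux_L.$$

Thus $Z\le K\theta^+$.

Next, we show that every reduced fraction $p'/q'\in I$ satisfies

$$\frac1{q'}+\operatorname{dist}\Big(\frac{p'}{q'},\{\alpha,\beta\}\Big)\le\theta.\tag{10}$$

Suppose $p'/q'<p/q$; the other side is symmetric. Then $(p',q')=i(a_L,b_L)+j(p,q)$ with integers $i,j\ge1$, and

$$\frac1q-\frac1{q'}=\frac{q'-q}{qq'}\ge\frac{i}{qq'}=\frac pq-\frac{p'}{q'} .$$

The distance function is $1$-Lipschitz, so (10) follows. Taking $p'/q'=m/K$ yields $s_m+w_m\le K\theta$ for every $m$. Since $10n\le5\delta K$, the alternatives in (6) complete the proof of (8).

Finally, suppose $\theta<5\delta$. By symmetry, assume $b_L\le b_U$. If $b_L\ge9$, then (7) would give

$$\theta>9\max\{x_L,x_U\}+\min\{x_L,x_U\}\ge5\delta .$$

Hence $b_L\le8$, and $a_L/b_L$ lies within $1/q<5\delta$ of $I$. Since $b_U\ge q/2$,

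$$\theta^+-\theta\le b_Lx_U<\frac{b_L}{qb_U}\le\frac{16}{q^2}<400\delta^2 .$$

Halving this gives the stated error in $C$. ∎

Counting dimensions would suggest $C=(1-\delta)/2$. This value is never attained, since $\theta-\delta=1/q-\max\{x_L,x_U\}>0$. The next corollary shows that the usual loss is much larger. It rests on the known scale $\delta^{-1/2}$ of the least denominator in an interval of length $\delta$ [18].

**Corollary 3 (Square-Root Law).** Fix $\delta$ and $\varepsilon\in(0,1)$. For all $\alpha\in(P-1,P-\delta)$ outside a set of measure at most $5\varepsilon^2$,

$$\frac{\varepsilon\sqrt\delta}{2}\le\frac12-C\le\frac{\sqrt\delta}{\varepsilon}.$$

*Proof.* By (7) and (8), $1/q\le1-2C<2/q$. It suffices to bound the measure of the set where $1/q\notin[\varepsilon\sqrt\delta,\sqrt\delta/\varepsilon]$.

At most $\varepsilon^2/(2\delta)$ fractions in $(P-1,P)$ have denominator below $\varepsilon/\sqrt\delta$. Each belongs to $I$ for a set of $\alpha$ of measure at most $\delta$. These contribute at most $\varepsilon^2/2$.

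Suppose instead that $1/q<\varepsilon\sqrt\delta$, and let $b=\min\{b_L,b_U\}$. From $\delta<1/(b_Lb_U)\le2/(bq)$ we get $b<2\varepsilon/\sqrt\delta$. An endpoint of $I$ lies within $\varepsilon\sqrt\delta/b$ of the corresponding parent, on a specified side of it. There are at most $b$ possible left parents and $b$ possible right parents with denominator $b$. Summing over $b$ contributes at most $4\varepsilon^2$. ∎

Condition (1) gives the fold rate $C_0=\tfrac12\max\{P-\beta,\alpha-P+1\}\ge(1-\delta)/4$. Hence $C<2C_0$. The factor $2$ cannot be lowered. For an irrational band center close to $P-\tfrac12$, letting $\delta\to0$ gives $q\to\infty$ and $C\to1/2$, while $C_0$ stays close to $1/4$.

### C. Recovery at the Optimal Fold Count

We use the following form of the Guruswami–Sudan theorem [16]. Given values at $K$ distinct points of a field and $1\le D<K$, one can list all polynomials of degree at most $D$ that match more than $\sqrt{KD}$ of the values. The list size and the number of operations are polynomial in $K$. Operations are field arithmetic and univariate root finding [19].

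> **Algorithm 1: Bandpass Recovery from Both Gaps**
>
> **Input:** $y$, $K$, $I$ and $M$. **Result:** the signal $g$.
>
> 1. Form $v[k]=y[k+1]-y[k]$, with indices modulo $K$.
> 2. If $\delta<1/16$, choose the reduced fraction $a/b$ with $1\le b\le K$ that minimizes $D$. Otherwise, choose the parent of $p/q$ with the smaller $D$.
> 3. For each $0\le\rho<b$, list the polynomials of degree at most $D$ that equal $\zeta^{k(D-aK)/2}v[\rho+bk]$ at $\zeta^k$ for more than $\sqrt{KD}$ indices $0\le k<K$.
> 4. Solve (2) for $h$ using each listed polynomial. If $a/b$ is resonant, use each pair of polynomials from different phases instead.
> 5. Keep the solution $h\in\mathcal B_K$ that differs from $v$ at no more than $M$ indices $k\le K-2$.
> 6. Return the $g\in\mathcal B_K$ satisfying $g(\cdot+1)-g=h$.

**Theorem 3 (Efficient Optimal Recovery).** Suppose there are at most $M\le M^\star(K)$ folds, and either

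$$\delta<\tfrac1{16}\qquad\text{or}\qquad 2M+2\le K(1-\theta).$$

Then Algorithm 1 recovers $g$ using polynomially many exact arithmetic and univariate root-finding operations in $K$.

*Proof.* Let $h=g(\cdot+1)-g$. It differs from $v$ at no more than $M+1$ samples. Let $E_\rho$ be the number of errors in phase $\rho$, so that

$$\sum_\rho E_\rho\le b(M+1).$$

Two solutions passing Step 5 differ at no more than $2M+1<K-Z$ samples and must coincide. It remains to show that the true $h$ appears in Step 4.

**Case $\delta<1/16$.** Let $\gamma=(\alpha+\beta)/2$. The symmetric convex region

$$\{(a,b)\in\mathbb R^2:\ |b\gamma-a|+|b|\delta/2\le\sqrt\delta\}$$

is compact and has area $4$. By Minkowski's theorem, it contains a nonzero integer point. We may take this point primitive, with $1\le b\le2/\sqrt\delta\le K$. Step 2 therefore achieves $D\le K\sqrt\delta<K/4$, and Step 3 lists $H_\rho$ whenever $E_\rho\le K/2$.

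Since $M+1\le K/2$, at least one phase has this property. That suffices if $a/b$ is not resonant. If it is resonant, Theorem 1 with $m=aK/b$ gives $Z\ge K/b$, so

$$\sum_\rho E_\rho\le b(K-Z)/2\le(b-1)K/2.$$

Fewer than $b-1$ phases can then have $E_\rho>K/2$. At least two true polynomials are listed, and Lemma 2 recovers $h$.

**Case $\delta\ge1/16$.** The chosen parent is not resonant, has $b<q\le K$, and satisfies $D\le K\theta^+$. Some phase agrees with its true polynomial at no fewer than $K-M-1\ge K(1+\theta)/2$ points. It therefore suffices to prove

$$\theta^+<(1+\theta)^2/4.$$

By symmetry, assume $b_L\le b_U=d$.

- If $d=1$, then $\theta^+=\theta<1$, and the inequality holds.
- If $d=2$, then $q=3$ and $\theta^+=1/3+u$, with $0\le u<1/6$ and $\theta\ge1/3+u/2$. Hence $(1+\theta)^2/4\ge4/9+u/3>1/3+u$.
- If $d\ge3$, then $q\le2d-1$, and (7) gives $\theta^+<1/d$. Hence $(1+\theta)^2/4\ge d^2/(2d-1)^2\ge1/d>\theta^+$.

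In both cases there are at most $K$ lists, each of polynomial size. This proves the operation count. ∎

Since $C\le(1-\theta)/2$, the second condition covers every fold rate below $C$ on long records, for every band.

## IV. Examples

Table I applies Corollary 1 to $K=1024$ and signals with $16$ positive harmonics. Adding any positive multiple of $K$ to $Q_L$ and $Q_U$ leaves the entries unchanged, so each row also describes undersampled acquisition. For the tight band $I=[2Q_L/K,2Q_U/K]$, we have $\delta=30/1024$, and Algorithm 1 attains the last column. The entries are evaluations of the formulas.

**Table I. Number of folds that can always be undone**

| Harmonics modulo $K$ | $Z$ | Guarantee (1) from [1] | Optimum $M^\star$ |
|---|---|---|---|
| 120–135 | 270 | 376 | 376 |
| 130–145 | 34 | 366 | 494 |
| 200–215 | 46 | 296 | 488 |
| 256–271 | 512 | 255 | 255 |
| 257–272 | 32 | 256 | 495 |

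The last two bands differ by one bin. The first of them contains a tone at a quarter of the sampling rate, which can vanish at every second sample. Removing that tone from the band nearly doubles the number of recoverable folds.

## V. Conclusions and Future Work

The value of the second spectral gap depends on the arithmetic of the band position. It adds nothing in the setting of Corollary 2, and it nearly doubles the fold count for nearby bands. We determined the optimum at all prime-power lengths and the fold capacity away from fractions with small denominators. For $\delta<1/16$, the optimum is attained by an efficient algorithm in exact arithmetic.

*Future Work:* The following questions are not settled here.

- We do not know whether (9) is exact when $\theta<5\delta$ and $\theta^+>\theta$. We prove it there only to within $200\delta^2$.
- When $K$ is not a prime power and $\Gamma<10n$, Theorem 1 does not in general determine $Z$.
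- Our results make no claim of stability under noise and do not cover aperiodic inputs.

## Appendix: Frequently Used Symbols

| Symbol | Definition |
|---|---|
| $I=[\alpha,\beta]$, $\delta$ | Passband in units of $\Omega_S/2$, and its length |
| $Q_L$, $Q_U$, $n$ | Extreme positive harmonics, and their difference |
| $K$, $M^\star(K)$ | Record length and optimal fold count |
| $Z$, $\Gamma$ | Largest number of zero samples, and the quantity (3) |
| $p/q$ | Fraction of least denominator in $I$ |
| $C$ | Fold capacity |

## References

[1] G. Shtendel, D. Florescu and A. Bhandari, "Unlimited sampling of bandpass signals: Computational demodulation via undersampling," arXiv:2307.04917, 2023.

[2] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839.

[3] A. Bhandari, F. Krahmer and T. Poskitt, "Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC," *IEEE Trans. Signal Process.*, vol. 70, pp. 1131–1141.

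[4] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[5] W. Yan, Z. Li, L. Gan, H. Liu and G. Li, "Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees," arXiv:2509.12971, 2025.

[6] Q. Zhang, J. Zhu, F. Qu, Z. Zhu and D. W. Soh, "On the identifiability from modulo measurements under DFT sensing matrix," arXiv:2401.00194.

[7] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[8] G. Shtendel and A. Bhandari, "Unlimited sampling of multiband signals: Single-channel acquisition and recovery," arXiv:2510.27110, 2025.

[9] J. K. Wolf, "Redundancy, the discrete Fourier transform, and impulse noise cancellation," *IEEE Trans. Commun.*, vol. 31, 1983.

[10] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

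[11] B. Alexeev, J. Cahill and D. G. Mixon, "Full spark frames," arXiv:1110.3548.

[12] B. Osgood, A. Siripuram and W. Wu, "Discrete sampling and interpolation: Universal sampling sets for discrete bandlimited spaces," arXiv:1204.0992.

[13] P. E. Frenkel, "Simple proof of Chebotarev's theorem on roots of unity," arXiv:math/0312398.

[14] P. Monsky, "Mason's theorem and syzygy gaps," *J. Algebra*, vol. 303, 2006.

[15] F. Beukers and C. J. Smyth, "Cyclotomic points on curves," in *Number Theory for the Millennium I*, 2002.

[16] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[17] R. Vaughan, N. Scott and D. White, "The theory of bandpass sampling," *IEEE Trans. Signal Process.*, vol. 39, 1991.

[18] H. Chen and A. Haynes, "Expected value of the smallest denominator in a random interval of fixed radius," *Int. J. Number Theory*, vol. 19, 2023.

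[19] R. M. Roth and G. Ruckenstein, "Efficient decoding of Reed–Solomon codes beyond half the minimum distance," *IEEE Trans. Inf. Theory*, vol. 46, 2000.
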